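# Local Lipschitz constants versus exact optimization in covering a solution set of polynomial inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** The covering method approximates the solution set of a system of inequalities by bisecting the boxes it cannot classify. We ask how much is lost when boxes are classified by local Lipschitz constants instead of exact global optimization. For polynomial systems on the unit cube, the two worst-case complexities differ by at most an absolute factor, provided the constants are taken per constraint and per coordinate and do not exceed their Taylor bounds. For $m$ inequalities of degree at most $D$ in $n$ variables, with $n,D\ge2$ and final edge length $1/N$, both are of order
$$N^{n-1}\min\Big\{N,\ mD\sqrt{n\log(1+\min\{n,D\})}\Big\}.$$
Nothing is assumed about coefficients or singularities. With $m=1$, this expression is also the order of the largest number of cells of the $N\times\dots\times N$ grid that a hypersurface of degree at most $D$ can meet.

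**Keywords** Systems of polynomial inequalities · Non-uniform covering · Local Lipschitz constants · Worst-case complexity

## 1 Introduction

Consider the set $X$ of solutions of the system
$$g_j(x)\le0,\quad j\in\overline{1,m},\qquad x\in P=[0,1]^n,\tag{1}$$
where the $g_j$ are nonzero real polynomials of total degree at most $D$.

Evtushenko, Posypkin, Rybak and Turkin [10] approximate such sets by bisection, in a manner related to set inversion [11] and exclusion algorithms [7]. They classify a box either by optimizing $\phi=\max_jg_j$ over it or by Lipschitz estimates. In their first experiment, constants recomputed on each box require about as many boxes as global optimization. Their complexity bound, whose exponent is at least $n$, does not explain this. One might also expect the agreement to break down near singularities, where inexact bounds produce clusters of undecided boxes [8].

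Related subdivision algorithms, which certify the topology of a nonsingular hypersurface, have been analyzed in terms of coefficient size [4] and condition numbers [6,16]. Coefficient-free bounds are known for the number of cells of an $N^n$ grid that a hypersurface actually meets. Bárány and Frankl [1] treat hyperplanes, where the order is $\sqrt n\,N^{n-1}$ for large $N$. For degree $D$, the results of [9,17] give $C(n)DN^{n-1}$ without determining the order of $C(n)$. The tube estimates of [2] are polynomial in $n$, but concern Euclidean balls. These geometric bounds do not control a Lipschitz test, which can fail on boxes many diameters away from the zero set.

Our aim is to find the worst-case cost of both versions of the method in all four parameters. Put
$$K=\log(1+\min\{n,D\}),\qquad \Phi=N^{n-1}\min\{N,\ mD\sqrt{nK}\}.$$
We prove that, for $n,D\ge2$, the cost is of order $\Phi$ both for exact optimization and for the local test of Sect. 2. In particular, the factor $\sqrt K$ is necessary. This contrasts with the Boolean cube, where the sign of a polynomial of degree $D$ has average sensitivity at most $8D\sqrt n$ [15].

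The idea of restricting a polynomial to a stationary random circle is taken from Kane [12,13]. Kelley and Meka [14] iterated a vector form of his inequality to bound higher derivatives at a Gaussian point, with a factor $D^3$. We use a logarithmic form that keeps the dependence on $D$ linear. The main additional difficulty comes from the faces of the cube, near which the rotations slow down.

Section 2 describes the algorithm and reduces its analysis to a volume estimate. Sections 3 and 4 bound derivatives, and Sect. 5 proves the estimate. Section 6 gives the lower bound and the complexity theorem. Two examples in Sect. 7 show the limits of the result, and Sect. 8 concludes.

## 2 Outline of the approach

The letters $c,C$ denote positive absolute constants that may change from line to line. Norms of vectors and arrays are Euclidean, and $\|p\|_2$ is the root mean square of a function $p$.

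The *exact test* declares a box $Q$ inner if $\max_Q\phi<0$ and outer if $\min_Q\phi>0$.

Let $Q$ have center $\bar x$ and half-edges $r_1,\dots,r_n$. The *local test* uses any numbers $L_{ij}$ with
$$\max_Q|\partial_ig_j|\le L_{ij}\le\sum_\alpha\frac{|\partial^\alpha\partial_ig_j(\bar x)|}{\alpha!}\,r_1^{\alpha_1}\cdots r_n^{\alpha_n}.\tag{2}$$
The right-hand side is one such choice, and computing it requires no optimization. Put $\Delta_j=\sum_iL_{ij}r_i$. The box is inner if $g_j(\bar x)+\Delta_j<0$ for all $j$, and outer if $g_j(\bar x)-\Delta_j>0$ for some $j$.

All other boxes are *undecided*. A box undecided by the exact test is also undecided by the local test.

Let $N$ be a power of two. The covering algorithm starts from $P$ and works in rounds $\ell=0,\dots,n\log_2N$. It tests the current boxes and, except in the last round, bisects each undecided one along a longest edge. The boxes undecided in the last round have diameter $\delta=\sqrt n/N$. Their union $Q_B$ is the gap between the inner and outer approximations of $X$. The *complexity* is the number of boxes tested.

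**Definition 1** For a polynomial $f$ put
$$M_f(x,h)=\sum_{\alpha\ne0}\frac{|\partial^\alpha f(x)|}{\alpha!}h^{|\alpha|}.$$
A point $x$ is *$h$-unstable* for $f$ if $M_f(x,h)\ge|f(x)|$.

**Proposition 1** *If a box $Q$ with half-edges at most $r$ is undecided by the local test, then there is $j$ such that all points of $Q$ are $3r$-unstable for $g_j$.*

*Proof* Some $f=g_j$ satisfies $|f(\bar x)|\le\Delta_j$. By (2),
$$\Delta_j\le\sum_\alpha|\alpha|\frac{|\partial^\alpha f(\bar x)|}{\alpha!}r^{|\alpha|}\le M_f(\bar x,2r).$$
For $x\in Q$, re-expanding the Taylor series at $x$ about $\bar x$ gives
$$|f(x)-f(\bar x)|+M_f(\bar x,2r)\le M_f(x,3r).$$
The left-hand side is at least $|f(x)|$. □

It remains to bound the volume of the unstable set. Besides textbook inequalities, we use two results.

*The de Bruijn–Springer inequality* [3]. Let $\mathcal M(p)$ be the geometric mean of $|p|$ on the unit circle. Then
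$$\mathcal M\Big(\sum_{k=0}^da_kb_k\zeta^k\Big)\le\mathcal M\Big(\sum_{k=0}^da_k\zeta^k\Big)\,\mathcal M\Big(\sum_{k=0}^d\binom dkb_k\zeta^k\Big).\tag{3}$$

*The Carbery–Wright inequality* [5]. If $\xi$ is uniform on a cube of any dimension and $p\ne0$ has degree at most $l$, then
$$\Pr\big(|p(\xi)|\le s^l\|p\|_2\big)\le Cls,\qquad s>0.\tag{4}$$

## 3 Bounding derivatives using random rotations

Let $u=(u_1,\dots,u_n)$, where the $u_i=(x_i,y_i,z_i)$ are independent and uniform on the unit sphere in $\mathbb R^3$. By Archimedes' theorem, each of $x$ and $z$ is uniform on $[-1,1]^n$. Put $w_i=\sqrt{1-x_i^2}$. Given $x$, the pairs $(y_i,z_i)$ are independent and uniform on circles of radii $w_i$.

For $\theta\in\mathbb R^n$, let $u^\theta$ have components
$$(x_i\cos\theta_i+y_i\sin\theta_i,\ \ y_i\cos\theta_i-x_i\sin\theta_i,\ \ z_i).$$
This rotation preserves the law of $u$, even when $\theta$ depends on $z$. Its generators $A_i=y_i\partial_{x_i}-x_i\partial_{y_i}$ commute and do not raise degrees. We write $A^kG$ for the array of all $A_{i_1}\cdots A_{i_k}G$, and likewise for other families of operators.

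**Definition 2** A vector function $G(u)$ is *admissible* if $G\ne0$ almost surely and its components are real polynomials of degree at most $D$ in $(x,y)$, with coefficients depending measurably on $z$.

**Definition 3** Let $\xi$ be uniform on $\{-1,1\}^n$ and independent of $u$. For a Borel set $\Omega$ of values of $u$, let $\operatorname{cap}\Omega$ be the probability that the closed curve $\tau\mapsto u^{\tau\xi}$ meets $\Omega$. Sets of values of $x$ are identified with their preimages.

**Lemma 1** *For a real trigonometric polynomial $F\ne0$ of degree at most $D$ and $\lambda>0$,*
$$\frac1{2\pi}\int_0^{2\pi}\log\big(1+\lambda^2F'^2/F^2\big)\,d\tau\le2D\lambda.$$

*Proof* Write $F=e^{-iD\tau}p(e^{i\tau})$. Passing from $F$ to $F-i\lambda F'$ multiplies the $k$th coefficient of $p$ by $b_k=1+\lambda(k-D)$. The polynomial
$$\sum_k\binom{2D}kb_k\zeta^k=(1+\zeta)^{2D-1}\big(1-\lambda D+(1+\lambda D)\zeta\big)$$
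has $\mathcal M=1+\lambda D$. By (3), the mean in question is at most $2\log(1+\lambda D)$. □

**Lemma 2** *For admissible $G$ and $\lambda>0$,*
$$\mathbb E\Big[1_\Omega\log\Big(1+\lambda^2\frac{\|AG\|^2}{\|G\|^2}\Big)\Big]\le CD\lambda\operatorname{cap}\Omega.$$

*Proof* Let $\gamma$ be an independent standard Gaussian vector, and put $F(\tau)=\langle\gamma,G(u^{\tau\xi})\rangle$.

Given $u$, the variable $F'(0)=\sum_i\xi_i\langle\gamma,A_iG\rangle$ has second moment $\|AG\|^2$ and fourth moment at most $9\|AG\|^4$. By the Paley–Zygmund inequality, $|F'(0)|\ge\|AG\|/2$ with probability at least $1/16$. Also, $|F(0)|>6\|G\|$ with probability at most $1/36$. Hence the left-hand side is at most
$$32\,\mathbb E\big[1_\Omega(u)\log\big(1+(12\lambda)^2F'(0)^2/F(0)^2\big)\big].$$

By invariance we may replace time $0$ by $\tau$ and average over a period. Bound $1_\Omega(u^{\tau\xi})$ by the indicator that the curve meets $\Omega$, and apply Lemma 1. □

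**Proposition 2** *For admissible $G$ and $\lambda>0$,*
$$\Pr\big(u\in\Omega,\ \ \lambda^k\|A^kG\|>k!\,\|G\|\text{ for some }k\ge1\big)\le CD\lambda\operatorname{cap}\Omega.$$

*Proof* Put $\mu=2e^2\lambda$ and fix $L\in\{1,2,4,\dots\}$. Define admissible functions by $G_0=G$ and $G_{l+1}=(G_l,\frac\mu LAG_l)$. Then
$$\|G_L\|^2=\sum_{k=0}^L\binom Lk(\mu/L)^{2k}\|A^kG\|^2.$$
Adding the inequalities of Lemma 2 for $G_0,\dots,G_{L-1}$ gives
$$\mathbb E\big[1_\Omega\log(\|G_L\|^2/\|G\|^2)\big]\le CD\mu\operatorname{cap}\Omega,$$
and the logarithm is nonnegative.

If $\lambda^k\|A^kG\|>k!\|G\|$ for some $k\in(L/2,L]$, then
$$\frac{\|G_L\|}{\|G\|}\ge\Big(\frac{\mu}{L\lambda}\Big)^kk!\ge e^k\ge e^{L/2}.$$
By Markov's inequality, this occurs on a part of $\Omega$ of probability at most $CD\mu\operatorname{cap}\Omega/L$. Sum over $L$. □

## 4 Bounding derivatives near the faces of the cube

Since $A_if=y_i\partial_if$ for a function $f(x)$, Proposition 2 says little about coordinates with small $w_i$. We give two further estimates, one for coarse scales and one for fine scales.

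Fix a polynomial $f(x)\ne0$ of degree at most $D$. For a family $B=(B_1,\dots,B_n)$ of commuting operators put
$$b(B)=\max_{1\le l\le D}\Big(\frac{\|B^lf\|}{l!\,|f|}\Big)^{1/l}.$$

**Lemma 3** *Every polynomial map $G(x)$ of degree at most $D$ satisfies $\Pr(\|\nabla G\|>t\|G\|)\le CD/\sqrt t$ for $t>0$.*

*Proof* We may assume that $G$ is nonconstant and $t\ge2$. Put $A_i'=z_i\partial_{x_i}-x_i\partial_{z_i}$ and $\mathcal DG=(AG,A'G)$. Then
$$\|A_iG\|^2+\|A_i'G\|^2=w_i^2\|\partial_iG\|^2.$$
For a constant unit vector $(p,q)$,
$$(pA_i+qA_i')^2G=(py_i+qz_i)^2\partial_i^2G-x_i\partial_iG.$$
At a given point choose $(p,q)$ orthogonal to $(y_i,z_i)$. The Cauchy–Schwarz inequality and summation over $i$ yield
$$\|\nabla G\|^2\le\|\mathcal DG\|^2+\|\mathcal D^2G\|^2.$$

By symmetry, Lemma 2 applies to both $A$ and $A'$, acting on $G$ and on $\mathcal DG$. Thus, outside an event of probability $CD/s$, we have $\|\mathcal DG\|\le s\|G\|$ and $\|\mathcal D^2G\|\le s^2\|G\|$. Take $s=\sqrt{t/2}$. □

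Applying Lemma 3 to $f,\nabla f,\dots,\nabla^{D-1}f$ gives the following.

**Corollary 1** *For $t>0$ we have $\Pr(b(\nabla)>t)\le CD^2/\sqrt t$.*

Fine scales require a tail of order $1/t$. To obtain it, we rotate only the circles that pass very close to a face, and rotate the closer ones faster. Put
$$\varepsilon=(2D)^{-250},\qquad\kappa(s)=\frac{\log(1/s)}{4D}\,1_{\{s<\varepsilon\}},\qquad\kappa_i=\kappa(|z_i|),\qquad\tilde A_i=\kappa_iA_i.$$

**Proposition 3** *For $t\ge CD^5$ we have $\Pr(b(\tilde A)>t)\le C/t$.*

*Proof* Normalize $\mathbb Ef^2=1$. In this proof $\xi$ is uniform on $[-1,1]^n$ and independent of $u$. Put
$$x_i(\tau)=x_i\cos(\kappa_i\xi_i\tau)+y_i\sin(\kappa_i\xi_i\tau),\qquad F(\tau)=f(x(\tau)).$$
The function $F$ is entire, and its law is invariant under real shifts.

*Step 1: growth of $F$.* Fix a complex $\tau$ with $|\tau|\le1$. Let $q$ be a univariate polynomial of degree at most $D$ with mean zero on $[-1,1]$. Its Legendre expansion gives $\|q\|_\infty\le(D+1)\|q\|_2$.

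The function $\theta\mapsto q(x_i\cos\theta+y_i\sin\theta)$ is a trigonometric polynomial of degree at most $D$. Hence
$$|q(x_i(\tau))|\le e^{D\kappa_i}\|q\|_\infty\le|z_i|^{-1/4}\|q\|_\infty.$$
The mean of a trigonometric polynomial over a period is unchanged by a complex shift. Therefore
$$\mathbb E\,q(x_i(\tau))=0,\qquad\mathbb E|q(x_i(\tau))|^2\le2(D+1)^2\|q\|_2^2.$$

Expand $f$ in products of Legendre polynomials, and group the terms by the set of variables they involve. Each such set has at most $D$ elements. By the first relation, different groups remain orthogonal after substituting $x(\tau)$. The second is an operator norm bound, so it multiplies over the variables of a group. Thus $\mathbb E|F(\tau)|^2\le(2D+2)^{2D}$.

By subharmonicity, $H=\max_{|\tau|\le1/2}|F|$ satisfies $\mathbb EH^2\le3(2D+2)^{2D}$. Together with (4), this shows that with probability at least $1-Ce^{-s}$,
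$$H\le(2D+2)^De^s\quad\text{and}\quad|F(0)|\ge(e^{-s}/D)^D.$$
So $Y=1+\log(H/|F(0)|)$ satisfies, for some $Y_0\le CD^2$,
$$\mathbb EY^4\le CD^8,\qquad\Pr(Y>Y_0)\le Ce^{-D}.\tag{5}$$

*Step 2: $F$ is usually almost constant near zero.* We have $F'(0)=\sum_i\kappa_i\xi_iy_i\partial_if$ and
$$\mathbb E[\kappa_i^2y_i^2\mid x]=\frac2\pi\int_0^{w_i}\kappa(s)^2\sqrt{w_i^2-s^2}\,ds\le C\sqrt\varepsilon.$$
Hence $\mathbb E[F'(0)^2\mid x]\le C\sqrt\varepsilon\|\nabla f\|^2$. Lemma 3 with $t=\varepsilon^{-1/5}$, Chebyshev's inequality and shift invariance give
$$\Pr\big(|F'(\tau)|>|F(\tau)|\big)\le CD\varepsilon^{1/10}\qquad(\tau\in\mathbb R).\tag{6}$$

By Cauchy's estimates there is an integer $d$, $3\le d\le CD^2$, with the following property. Whenever $Y\le Y_0$, the Taylor polynomial $p$ of $F/F(0)$ of degree $d$ and its derivative $p'$ are within $1/10$ of $F/F(0)$ and $F'/F(0)$, respectively, on $|\tau|\le1/4$.

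Divide $[-1/4,1/4]$ into $2d^2$ equal intervals with midpoints $\tau_j$. Let $\mathcal G$ be the event that $Y\le Y_0$ and $|F'(\tau_j)|\le|F(\tau_j)|$ for all $j$. By (5) and (6),
$$\Pr(\mathcal G^c)\le Ce^{-D}+CD^5\varepsilon^{1/10}\le CD^{-20}.\tag{7}$$

By the Markov brothers' inequality, differentiation increases the maximum of a polynomial of degree at most $d$ on $[-1/4,1/4]$ by a factor of at most $4d^2$. On $\mathcal G$, with maxima taken over this interval,
$$\|p'\|_\infty\le2\max_j|p'(\tau_j)|\le2\|p\|_\infty+\tfrac25\le\tfrac{12}5+\tfrac12\|p'\|_\infty.$$
Thus $|p^{(k)}(0)|\le5(4d^2)^{k-1}$ for $k\ge1$. Put $\eta=1/(8d^2)$. Summing the Taylor series of $p$ shows that on $\mathcal G$
$$|F(\tau)/F(0)-1|\le\tfrac12\qquad(\tau\in\mathbb C,\ |\tau|\le2\eta).\tag{8}$$

*Step 3: derivatives of $F$.* Put
$$\Gamma(\tau)=\sup_{k\ge1}\Big|\frac{F^{(k)}(\tau)}{k!\,F(\tau)}\Big|^{1/k}.$$
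On $\mathcal G$, (8) gives $\Gamma\le3/\eta$ throughout $[-\eta,\eta]$. We claim that, whether or not $\mathcal G$ occurs,
$$\operatorname{length}\{\tau\in[-\eta,\eta]:\Gamma(\tau)>t\}\le CY^2/t\qquad(t>0).\tag{9}$$

By Jensen's formula, $F$ has $\nu\le CY$ zeros $\zeta_j$ in $|\tau|<1/4$. In this disc write $F=e^{\varphi}\prod_j(\tau-\zeta_j)$. The maximum principle on $|\tau|\le1/2$ gives $|e^\varphi|\le4^\nu H$, while $|e^{\varphi(0)}|\ge4^\nu|F(0)|$. By the Borel–Carathéodory inequality, $|\varphi'|\le CY$ on $|\tau|\le1/8$.

For $t\le CY$ the claim is trivial. For larger $t$, take $\tau\in[-\eta,\eta]$ at distance at least $\nu/t$ from every $\zeta_j$. On the disc of radius $1/t$ about $\tau$ we have $|F|\le e^2|F(\tau)|$, so $\Gamma(\tau)\le e^2t$. The excluded points have total length at most $2\nu^2/t$. This proves (9).

For $t\ge3/\eta$, averaging over real shifts and using (5), (7) and (9) gives
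$$\Pr(\Gamma(0)>t)\le\frac C{\eta t}\,\mathbb E[Y^21_{\mathcal G^c}]\le\frac{CD^4\cdot D^4\cdot D^{-10}}t\le\frac C{Dt}.\tag{10}$$

*Step 4: return to $\tilde A$.* Given $u$,
$$\frac{F^{(l)}(0)}{l!}=\sum_{|\beta|=l}\frac{\tilde A^\beta f}{\beta!}\xi^\beta.$$
The monic Legendre polynomial of degree $k$ has norm at least $2^{-k}$. Looking at the Legendre terms of top degree, we see that the mean square of this sum over $\xi$ is at least
$$4^{-l}\sum_{|\beta|=l}\Big(\frac{\tilde A^\beta f}{\beta!}\Big)^2\ge4^{-l}\frac{\|\tilde A^lf\|^2}{l!^2}.$$
Choose $l$ attaining the maximum in $b(\tilde A)$. By (4), $\Gamma(0)\ge c\,b(\tilde A)/D$ with conditional probability at least $1/2$. Hence $\Pr(b(\tilde A)>t)\le2\Pr(\Gamma(0)>ct/D)$, and (10) finishes the proof. □

## 5 The volume of the unstable set

We first show that a random rotation rarely brings too many coordinates close to the faces at once. Put
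$$v_i=w_i^2+\frac1n,\qquad\psi_i=\frac1{v_i\,\big(1+K^{-1}\log(2/v_i)\big)^2},\qquad S=\sum_i\psi_i.$$

**Lemma 4** *There is an absolute constant $C_0$ such that $\operatorname{cap}\{S>C_0nK\}\le1/n$.*

*Proof* The range $|x_i|\le1/2$ contributes at most $1$ to $\mathbb E\psi_i$. Substituting $v_i$ for $|x_i|$ in the remaining range gives
$$\mathbb E\psi_i\le1+\int_0^2\frac{dv}{v(1+K^{-1}\log(2/v))^2}=1+K\le3K.$$
Since $v\log(2e/v)$ increases on $(0,2]$,
$$\psi_i\le\frac{2K}{v_i\log(2e/v_i)}\le\bar\psi:=\frac{2nK}{\log(2en)}.$$
By independence and $e^s\le1+2s$ on $[0,1]$, we have $\mathbb Ee^{S/\bar\psi}\le e^{6nK/\bar\psi}$. Thus $\Pr(S>10nK)\le(2en)^{-2}$.

Along $u^{\tau\xi}$, the function $\sqrt{v_i}$ is $1$-Lipschitz in $\tau$ and at least $n^{-1/2}$. So $S$ changes by at most an absolute factor in time $n^{-1/2}$. A union bound over $\lceil\pi\sqrt n\rceil$ equally spaced times completes the proof. □

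Let $\Pi$ be the cube defined by $w_i^2\ge1/(2n)$, $i\in\overline{1,n}$. Fix $h>0$ and $B\in\{\nabla,\tilde A\}$. Let $J$ be either the empty set or $\{i:w_i<\varepsilon\}$. Define weights, which depend only on $x$, as follows.

- For $i\notin J$, put $\omega_i=h/w_i$ and $\rho_i=0$.
- For $i\in J$, put $\omega_i=0$. Put $\rho_i=h$ if $B=\nabla$, and $\rho_i=h/(w_i\kappa(w_i))$ if $B=\tilde A$.

**Lemma 5** *Let $R_1,R_2>0$, and suppose that $\|\omega\|\le R_1$ and $\|\rho\|\le R_2$ on a Borel set $\Omega\subseteq\Pi$. Then*
$$\Pr(x\in\Omega,\ x\text{ is }h\text{-unstable})\le CDR_1\operatorname{cap}\Omega+\mathbb E\log^+\big(CR_2\,b(B)\big).$$

*Proof* Put
$$\sigma_k=\sum_{|\alpha|+|\beta|=k}\frac{|A^\alpha B^\beta f|}{\alpha!\,\beta!\,|f|}\,\omega^\alpha\rho^\beta,\qquad\sigma=\max_{1\le k\le D}\sigma_k^{1/k}.$$
Only terms with $\alpha$ supported off $J$ and $\beta$ supported on $J$ contribute.

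Given $x$, the polynomial $A^\alpha f$ has degree at most $\alpha_i$ in $y_i$, and its coefficient of $y^\alpha$ is $\partial^\alpha f(x)$. Jensen's formula gives $\mathbb E[\log|y_i-\zeta|\mid x]\ge\log(w_i/2)$ for every $\zeta\in\mathbb C$. Factoring and integrating in one variable at a time, we obtain
$$\exp\mathbb E\big[\log|A^\alpha f|\ \big|\ x\big]\ge|\partial^\alpha f(x)|\,(w/2)^\alpha.$$

If $B=\nabla$, apply this to $\partial^\beta f$. If $B=\tilde A$, apply it with index $\alpha+\beta$, and note that $\kappa_i\ge\kappa(w_i)$ because $|z_i|\le w_i$. In both cases, the conditional geometric mean of $|A^\alpha B^\beta f|\omega^\alpha\rho^\beta$ is at least $|\partial^{\alpha+\beta}f|(h/2)^k$. Geometric means are superadditive, so
$$\exp\mathbb E[\log\sigma_k\mid x]\ge2^{-k}\sum_{|\alpha|=k}\frac{|\partial^\alpha f|\,h^k}{\alpha!\,|f|}.$$
If $x$ is unstable and $f(x)\ne0$, the last sum is at least $2^{-k}$ for some $k\le D$. Then $\mathbb E[\log(4e\sigma)\mid x]\ge1$. The required probability is therefore at most
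$$\mathbb E[1_\Omega\log^+(4e\sigma)]=\int_{1/(4e)}^\infty\Pr(x\in\Omega,\ \sigma>t)\,\frac{dt}t.\tag{11}$$

Fix $t$ and put $\lambda=4R_1/t$, $\mu=4R_2/t$. The function $G=(\mu^lB^lf/l!)_{0\le l\le D}$ is admissible. If $\mu b(B)\le1/2$, then $\|G\|\le2|f|$. If also $\lambda^k\|A^kG\|\le k!\|G\|$ for all $k$, then Cauchy–Schwarz gives, for $1\le j\le D$,
$$\sigma_j\le\sum_{k+l=j}R_1^kR_2^l\,\frac{\|A^kB^lf\|}{k!\,l!\,|f|}\le2(j+1)(t/4)^j\le t^j.$$
By Proposition 2,
$$\Pr(x\in\Omega,\ \sigma>t)\le\frac{CDR_1\operatorname{cap}\Omega}t+\Pr\big(8R_2b(B)>t\big).$$
Substitute this into (11). □

**Theorem 1** *For every nonzero real polynomial $f$ of degree at most $D$ and every $h>0$,*
$$\operatorname{vol}\{x\in[0,1]^n:M_f(x,h)\ge|f(x)|\}\le CDh\sqrt{nK}.$$

*Proof* We have $\Pr(x\in\Pi)=(1-\frac1{2n})^{n/2}\ge\frac12$. Rescaling $[0,1]^n$ onto $\Pi$ multiplies $h$ by at most $2$. With $R=h\sqrt{nK}$, it therefore suffices to show that the unstable part of $\Pi$ has probability at most $CDR$. Note that Corollary 1 gives
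$$\mathbb E\log^+\big(CR_2b(\nabla)\big)\le CD^2\sqrt{R_2}.\tag{12}$$

On $\Pi\cap\{S>C_0nK\}$, apply Lemma 5 with $J=\emptyset$, $B=\nabla$, $R_1=2hn$ and $R_2\to0$. By Lemma 4, this set contributes at most $CDh$.

On $\Pi\cap\{S\le C_0nK\}$, take $J=\{i:w_i<\varepsilon\}$. Here $w_i^2\le v_i\le3w_i^2$. For $i\notin J$,
$$\log(2/v_i)\le\min\{\log(2n),\log(2/\varepsilon^2)\}\le CK.$$
Hence $w_i^{-2}\le C\psi_i$, and we may take $R_1=CR$. For $i\in J$,
$$\psi_i\ge\frac c{w_i^2\log^2(1/w_i)}\ge\frac c\varepsilon.$$
Thus we may take $R_2=CDR$ when $B=\tilde A$, and $R_2=C\sqrt\varepsilon R$ when $B=\nabla$. It remains to bound the second term of Lemma 5.

If $R\le cD^{-6}$ with $c$ small enough, choose $B=\tilde A$. By Proposition 3, the term equals
$$\int_{1/(CDR)}^\infty\Pr\big(b(\tilde A)>t\big)\frac{dt}t\le CDR.$$
Otherwise choose $B=\nabla$. By (12), the term is at most $CD^2\varepsilon^{1/4}\sqrt R\le CD^5\varepsilon^{1/4}R\le CR$. □

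Proposition 1 and Theorem 1 give an accuracy guarantee.

**Corollary 2** *For either test, any union of undecided boxes in $P$ with edges at most $h$ has volume at most $CmDh\sqrt{nK}$. In particular, in every dimension,*
$$\operatorname{vol}Q_B\le CmD\sqrt{\log(1+D)}\;\delta.$$

## 6 The complexity of the covering algorithm

We now construct systems on which no valid test does better. A *cell* is a box of the uniform grid of step $1/N$ in $P$.

**Lemma 6** *Let $N>D\sqrt n$. There are a nonconstant polynomial $q$ on $[0,1]$ of degree at most $D$ and numbers $o_1,\dots,o_N\ge0$ with the following properties. The oscillation of $q$ on the $s$th grid interval is at least $o_s$, and the mean $\bar o$ of these numbers satisfies*
$$\bar o\ge cD\sqrt K\,\|q\|_2/N,\qquad\max_so_s\le Cn\bar o.$$

*Proof* For $D<20$ take $q(x)=x$ and $o_s=1/N$. Otherwise put $\vartheta=1/\min\{\sqrt n,D\}$, and take the rescaled Chebyshev polynomial of the second kind
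$$q(x)=\frac{\sin D\theta}{\sin\theta},\qquad x=\frac{\cos\theta}{\cos\vartheta},\quad\vartheta\le\theta\le\frac\pi2.$$
Then
$$\|q\|_2^2\le C\int_\vartheta^{\pi/2}\frac{d\theta}{\sin\theta}\le CK,\qquad|q'|\le C(D\vartheta^{-2}+\vartheta^{-3})\le CDn.$$

Consider the arcs $[j\pi/D,(j+\frac12)\pi/D]$ for integers $j$ with $D\vartheta/\pi\le j\le(D-1)/2$. On the $j$th arc, $q$ changes by at least $D/(\pi(j+\frac12))$. These changes sum to at least
$$-\frac D\pi\log\Big(\frac{2\vartheta}\pi+\frac3D\Big)\ge cDK,$$
because the argument of the logarithm is at most $\min\{0.8,4\vartheta\}$ and $K\le\log(1+\vartheta^{-2})$.

The images of the arcs in $[0,1]$ are separated by at least $\vartheta/D>1/N$. So each grid interval meets at most one of them. Let $o_s$ be the oscillation of $q$ on that intersection, or zero if there is none. Then $\bar o\ge cDK/N$ and $o_s\le CDn/N$. □

**Proposition 4** *Let $n,D,m,N\ge1$, where $m=1$ or $D\ge2$. There is a system (1) for which $\phi$ takes both signs on each of at least $c\Phi$ cells.*

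*Proof* We first find a polynomial $T$ of degree at most $D$ and levels $t_1,\dots,t_m$ such that, for at least $c\Phi$ cells $Q$, some level is interior to the interval $T(Q)$.

Suppose $N>D\sqrt n$, and put $T(x)=\sum_iq(x_i)$ with $q$ from Lemma 6. For $x$ uniform on $P$, let $W$ be the sum of the $n$ numbers $o_s$ belonging to the coordinates of $x$. The range of $T$ on the cell containing $x$ has length at least $W$. Moreover,
$$\mathbb EW=n\bar o,\qquad\mathbb EW^2\le C(n\bar o)^2,\qquad\operatorname{Var}T\le n\|q\|_2^2.$$
By the Paley–Zygmund and Chebyshev inequalities, there is an interval $I$ of length $C\sqrt n\|q\|_2$ with the following property. For a fraction at least $c$ of the cells, $T(Q)$ meets $I$ and has length at least $n\bar o/2$.

Choose the levels independently and uniformly from the concentric interval of twice the length of $I$. For each of these cells, a given level is interior to $T(Q)$ with probability at least $c\min\{1,D\sqrt{nK}/N\}$. So some level is interior with probability at least $c\min\{1,mD\sqrt{nK}/N\}$. Averaging gives the required levels.

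If $2\le N\le D\sqrt n$, choose $D'\le D$ and $n'\le n$ with $N/2\le D'\sqrt{n'}<N$. This is possible because increasing either parameter by one at most doubles the product. The construction with degree $D'$ in the first $n'$ variables then gives a fraction at least $c$ of all cells. The case $N=1$ is trivial.

For $m=1$ take $g_1=T-t_1$. For $D\ge2$, carry out the construction with $\lfloor D/2\rfloor$ in place of $D$, which changes $\Phi$ by a bounded factor. Put $g_j=\eta^2-(T-t_j)^2$. For small enough $\eta>0$, the function $\phi$ takes both signs on every cell counted above. □

**Theorem 2** *Let $n\ge2$, let $N$ be a power of two, and let $m=1$ or $D\ge2$. For the exact test, and for every local test satisfying (2), the largest complexity of the covering algorithm over all systems (1) lies between $c\Phi$ and $C\Phi$. The same holds for the largest number of boxes in $Q_B$.*

*Proof* Boxes of round $\ell$ have volume $2^{-\ell}$ and edges at most $2^{1-\ell/n}$. By Corollary 2, at most
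$$\min\big\{2^\ell,\ CmD\sqrt{nK}\,2^{\ell(1-1/n)}\big\}$$
of them are undecided. Both expressions are geometric in $\ell$ with ratio at least $\sqrt2$. So the sum over $\ell\le n\log_2N$ is at most $C\Phi$. Every tested box other than $P$ is a half of an undecided one, which gives the upper bounds.

A box containing a cell on which $\phi$ takes both signs is undecided by either test. Hence all cells of Proposition 4 are tested and belong to $Q_B$. □

A cell meeting the zero set of $g_1$ is undecided by the exact test when $m=1$. Corollary 2 and Proposition 4 therefore also give a geometric statement.

**Corollary 3** *For all $n,D,N\ge1$, the largest number of cells met by the zero set of a nonzero real polynomial of degree at most $D$ is, up to absolute factors,*
$$N^{n-1}\min\Big\{N,\ D\sqrt{n\log(1+\min\{n,D\})}\Big\}.$$

## 7 Examples

### 7.1 Example 1

The constraints must not share a Lipschitz constant. Take $D\ge2$ and
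$$g_1=x_1^D,\qquad g_2=D(x_1-2).$$
The second constraint is never active, so $\phi=x_1^D$. Nevertheless, the larger of the two Lipschitz constants equals $D$ on every box.

The test in [10] compares $|\phi(\bar x)|$ with this constant times half the diameter. It therefore fails whenever $\bar x_1^D\le Dr_1$, and this inequality passes from a box to every box in $P$ containing it. All cells with $\bar x_1\le(2N)^{-1/D}$ survive. There are at least $cN^{n-1/D}$ of them, whereas the local test leaves at most $CD\sqrt{nK}\,N^{n-1}$.

The choice of norm matters less. If each constraint has its own Euclidean constant $\max_Q\|\nabla g_j\|$, the margin of the test is at most $M_{g_j}(\bar x,2\sqrt n\,r)$. Our upper bounds then hold with an extra factor $\sqrt n$.

### 7.2 Example 2

Theorem 2 compares worst cases, and the comparison does not hold system by system. Take $n=2$ and the single constraint $g_1=x_1^2+x_2^4$. The exact test leaves one cell.

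On a box touching the side $x_1=0$, the local test has
$$g_1(\bar x)-\Delta_1\le\min_Qx_2^4-3r_1^2.$$
It therefore leaves at least $c\sqrt N$ cells. Such clusters do occur, but by Theorem 2 their total size never exceeds the order that exact optimization itself needs on some system with the same parameters.

## 8 Conclusions

For polynomial systems on the unit cube with $n,D\ge2$, we determined the worst-case complexity of the covering algorithm up to an absolute factor. Lipschitz constants read off from a Taylor expansion, one for each constraint and coordinate, attain the same order as exact global optimization, including on singular systems. The absolute constants in the proofs are large and have not been optimized. For systems of several linear inequalities the upper bound holds, but we do not claim that it is sharp.
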